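# An Elementary Completeness Proof for the Halpern–Pucella Logic of Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Pucella axiomatized a propositional logic of linear inequalities, with integer coefficients, between expectations. They considered four semantics: probability measures, sets of probability measures, belief functions, and possibility measures. We give short, self-contained proofs that in each case every valid formula is provable. In the hard case, sets of probability measures, one elementary induction replaces the Krein–Milman theorem, coherence, natural extension, and the lower envelope theorem. We also prove soundness. For belief functions and possibility measures, this requires adding a side condition to the axiom of comonotonic additivity, which we show to be unsound without it.

## 1. Introduction

An agent who represents uncertainty by a set of probability measures can evaluate a gamble by its *lower expectation*, the infimum of its expected values. Lower expectation is monotone, superadditive, and positively affinely homogeneous, and these properties characterize it [Huber 1981; Walley 1991]. Halpern and Pucella [2007] (HP below) proved a logical version of this fact. The three properties, together with reasoning about linear inequalities, derive every valid formula of a logic of expectation. HP gave corresponding axiomatizations for probability, belief, and possibility, building on Fagin, Halpern, and Megiddo [1990].

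The logical statement does not follow at once from the characterization. The characterization assumes the properties for all gambles, whereas a derivation uses only finitely many instances. HP deal with this in stages. After passing to a normal form, they attach a convex set of coefficient vectors to each gamble and appeal to the Krein–Milman theorem to select finitely many vectors. They then show that the resulting constraints force coherence in Walley's sense. Finally, they invoke Walley's theorems that a coherent assessment extends to all gambles and that the extension is a lower envelope of probability measures. Quaeghebeur [2010] later gave an explicit finite list of linear constraints for coherence, using Carathéodory's theorem. His list could replace the selection stage, but the lower envelope theorem would still be needed to obtain measures.

We obtain the finite set of constraints and the measures in the same step. For each gamble $X$ in a formula, we write down the inequalities that a measure attaining the lower expectation of $X$ must satisfy. We then eliminate the unknown probabilities one at a time. The point is that every inequality $E_\mu(Z)\ge t$ met along the way has a provable counterpart

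$$e(Z+kX)\ \ge\ t+k\,e(X)\qquad\text{for some integer }k\ge0,$$

where $e$ is the expectation operator of the logic. Once no unknowns are left, we have $Z=0$, so the remaining inequalities are themselves provable. No normal form, separation theorem, or duality theorem is needed.

The ingredients have precedents. The elimination is that of Fourier and Motzkin (see Schrijver [1986]). Ibeling, Icard, Mierzewski, and Mossé [2023] use it to prove completeness for logics of a single probability measure, where the eliminated unknowns are terms of the language. Our unknowns have no names in the language, which is why the displayed invariant is needed. The invariant is a finitary form of a known device for proving Hahn–Banach-type results, namely passing to the directional derivative at $X$ (see Borwein and Lewis [2000, Section 3.1]). The use of one measure per gamble appears in HP's small-model theorem. For the other three semantics we keep HP's strategy of reducing to indicator functions, and shorten it to one argument using a telescoping sum.

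Sections 2 and 3 recall the expectation functions and the logic. Section 4 gives the axioms, including the corrected one, and states the four theorems. The proofs are in the appendix. HP's results on expressive power and complexity are separate, and we do not treat them.

## 2. Expectation Functions

The logic has integer coefficients, so by a *gamble* on a set $W$ of worlds we mean a function $X:W\to\mathbb Z$ with finite range. We write $1_U$ for the indicator function of $U$, and identify integers with constant gambles.

### 2.1 Probability Measures and Sets of Probability Measures

For a probability measure $\mu$ and a measurable gamble $X$, let $E_\mu(X)=\sum_x x\,\mu(X=x)$. For a nonempty set $\mathcal P$ of probability measures on a common algebra, let $\underline E_{\mathcal P}(X)=\inf_{\mu\in\mathcal P}E_\mu(X)$.

### 2.2 Belief Functions and Possibility Measures

Let $\nu:2^W\to[0,1]$ satisfy $\nu(\varnothing)=0$ and $\nu(W)=1$. It is a *belief function* if, for all $U_1,\dots,U_n$,

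$$\nu(U_1\cup\dots\cup U_n)\ \ge\sum_{\varnothing\ne I\subseteq\{1,\dots,n\}}(-1)^{|I|+1}\,\nu\Big(\bigcap_{i\in I}U_i\Big).\tag{1}$$

It is a *possibility measure* if $\nu(U\cup V)=\max(\nu(U),\nu(V))$ for all $U,V$. In either case $\nu$ is monotone, and expectation is the Choquet integral. For integers $c,d$ with $c\le X\le d$, this is

$$E_\nu(X)=c+\sum_{j=c+1}^{d}\nu(X\ge j).\tag{2}$$

The value does not depend on $c$ or $d$. Equation (2) also holds for probability measures, since $X=c+\sum_{j=c+1}^d1_{X\ge j}$.

Suppose that $U_1,\dots,U_m$ partition $W$, with empty cells allowed, and that $X=a_i$ on $U_i$, where $a_1\le\dots\le a_m$ are integers. Grouping the terms of (2) with $a_{i-1}<j\le a_i$ gives

$$E_\nu(X)=a_1+\sum_{i=2}^m(a_i-a_{i-1})\,\nu(U_i\cup\dots\cup U_m).\tag{3}$$

This is the form used by HP. For a belief function it agrees with their other definition, the infimum of $E_\mu(X)$ over finitely additive probability measures $\mu\ge\nu$ [Schmeidler 1986]. We work only with (2) and (3).

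## 3. The Logic of Expectation

A *propositional gamble* $\gamma$ is an expression $b_1\varphi_1+\dots+b_n\varphi_n$, with integers $b_i$ and propositional formulas $\varphi_i$. The language $\mathcal L^E$ consists of the Boolean combinations of inequalities

$$a_1e(\gamma_1)+\dots+a_ke(\gamma_k)\ge b$$

with integers $a_i$ and $b$. A *linear term* is an integer combination of expressions $e(\gamma)$ plus an integer constant. Equations and inequalities between linear terms are abbreviations in the usual way.

A *structure* consists of a possibly infinite set of worlds, a truth assignment at each world, and a representation of uncertainty. Where probability measures are involved, the primitive propositions must be measurable. Reading each $\varphi_i$ as an indicator function turns $\gamma$ into a gamble, and $e(\gamma)$ denotes its expectation. The classes $\mathcal M^{prob}$, $\mathcal M^{lp}$, $\mathcal M^{bel}$, and $\mathcal M^{poss}$ consist of the structures based on, respectively, a probability measure, a nonempty set of probability measures (with lower expectation), a belief function, and a possibility measure.

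## 4. Axioms for Expectation

We keep HP's names for the axioms. All coefficients are integers. Each system contains the following.

- **Taut.** All instances of propositional tautologies.
- **MP.** From $f$ and $f\Rightarrow g$, infer $g$.
- **Ineq.** Every formula that is true under all assignments of real numbers to its expressions $e(\gamma)$, regarded as independent variables.
- **E5.** $e(\gamma_1)\le e(\gamma_2)$, whenever $\gamma_1\le\gamma_2$ under every truth assignment.

A system is *sound* for a class of structures if every provable formula is valid in the class. It is *complete* if the converse holds.

The system $\mathbf{AX}^{prob}$ adds:

- **E1.** $e(\gamma_1+\gamma_2)=e(\gamma_1)+e(\gamma_2)$.
- **E2.** $e(a\varphi)=a\,e(\varphi)$.
- **E3.** $e(\mathit{false})=0$.
- **E4.** $e(\mathit{true})=1$.

**Theorem 4.1** (HP, Theorem 5.1). *$\mathbf{AX}^{prob}$ is sound and complete for $\mathcal L^E$ over $\mathcal M^{prob}$.*

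*Proof.* See Appendices A.1 and A.4. ∎

The system $\mathbf{AX}^{lp}$ instead adds:

- **E6.** $e(\gamma_1+\gamma_2)\ge e(\gamma_1)+e(\gamma_2)$.
- **E7.** $e(a\gamma+b\,\mathit{true})=a\,e(\gamma)+b$, for $a\ge0$.
- **E8.** $e(a\gamma+b\,\mathit{false})=a\,e(\gamma)$, for $a\ge0$.

**Theorem 4.2** (HP, Theorem 5.2). *$\mathbf{AX}^{lp}$ is sound and complete for $\mathcal L^E$ over $\mathcal M^{lp}$.*

*Proof.* See Appendices A.1 and A.3. ∎

The remaining systems use three more axioms. In E9, $\vee$ and $\wedge$ abbreviate propositional gambles that denote the pointwise maximum and minimum.

- **E9.** $e(\gamma_1\vee\dots\vee\gamma_n)\ge\sum_{\varnothing\ne I\subseteq\{1,\dots,n\}}(-1)^{|I|+1}e(\bigwedge_{i\in I}\gamma_i)$.
- **E10′.** $e(\gamma_1+\gamma_2)=e(\gamma_1)+e(\gamma_2)$ for $\gamma_1=\sum_{i=1}^m a_i\varphi_i$ and $\gamma_2=\sum_{i=1}^m b_i\varphi_i$, provided that $a_1\le\dots\le a_m$, that $b_1\le\dots\le b_m$, and that every truth assignment satisfies exactly one $\varphi_i$.
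- **E11.** $e(\varphi_1)\ge e(\varphi_2)\Rightarrow e(\varphi_1\vee\varphi_2)=e(\varphi_1)$.

HP's axiom E10, as printed in the arXiv version, requires the $\varphi_i$ to be mutually exclusive but not exhaustive. That is not enough.

**Example 4.3.** With $m=1$, $\gamma_1=p$, and $\gamma_2=-p$, axiom E10 gives $e(p-p)=e(p)+e(-p)$. Take two worlds $w,w'$, with $p$ true only at $w$. By (2), the equation says that

$$0=\nu(\{w\})+\nu(\{w'\})-1.$$

This fails for the belief function that is $0$ on both singletons. It also fails for the possibility measure that is $1$ on both. ∎

Let $\mathbf{AX}^{bel}$ consist of the common axioms together with E7, E8, E9, and E10′. Let $\mathbf{AX}^{poss}$ be the same, with E11 in place of E9.

**Theorem 4.4** (HP, Theorem 5.3, with E10′ for E10). *$\mathbf{AX}^{bel}$ is sound and complete for $\mathcal L^E$ over $\mathcal M^{bel}$.*

**Theorem 4.5** (HP, Theorem 5.4, with E10′ for E10). *$\mathbf{AX}^{poss}$ is sound and complete for $\mathcal L^E$ over $\mathcal M^{poss}$.*

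*Proofs.* See Appendices A.1 and A.4. ∎

Every instance of E10′ is an instance of E10, so these theorems also imply completeness of the two systems as HP printed them.

## 5. Conclusion

For probability, belief, and possibility, a model can be read off from the values of the terms $e(\varphi)$. For sets of probability measures it cannot, since the language does not name the individual measures. We have seen that their probabilities can still be treated as unknowns and eliminated. Superadditivity justifies each elimination step, and homogeneity makes the final inequalities provable.

## Appendix A. Proofs

### A.1 Soundness

Taut, MP, and Ineq are clearly sound. Each $E_\mu$ is linear and monotone and preserves constants, which gives E1–E8 for probability. Taking infima gives E5–E8 for lower expectation.

Now let $\nu$ be a belief function or a possibility measure. E5 follows from (2) and the monotonicity of $\nu$. The right side of (3) is linear in $(a_1,\dots,a_m)$ and equals $b$ at $(b,\dots,b)$, which gives E7, E8, and E10′. Since $E_\nu(1_U)=\nu(U)$, E11 holds for possibility measures.

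For E9, let $\nu$ be a belief function and let $X_i$ be the gamble denoted by $\gamma_i$. Use (2) with the same $c$ and $d$ throughout. Apply (1) to the sets $\{X_i\ge j\}$ and sum over $j$. The constants $c$ match because $\sum_{I\ne\varnothing}(-1)^{|I|+1}=1$. ∎

### A.2 A Criterion for Completeness

Fix one of the four systems, write $\vdash$ for provability in it, and let $\mathcal M$ be the corresponding class. Fix a formula $f$ that is valid in $\mathcal M$. We must show $\vdash f$.

Let $W$ be the finite set of truth assignments to the primitive propositions in $f$. For $w\in W$, let $\delta_w$ be the conjunction of literals describing $w$, where the empty conjunction is $\mathit{true}$. The structures we build have $W$ as their set of worlds, with all other primitive propositions false. For $X\in\mathbb Z^W$, write $e(X)$ for $e(\sum_wX(w)\delta_w)$.

If two propositional gambles over these propositions denote the same element of $\mathbb Z^W$, then E5 proves their expectations equal. By Ineq, they are interchangeable in any formula. We may therefore read the axioms as statements about elements of $\mathbb Z^W$ under pointwise operations. We may also assume that $f$ is built from the terms $e(X)$ for $X$ in a finite nonempty set $G\subseteq\mathbb Z^W$. In every system,

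$$\vdash e(c)=c\quad(c\in\mathbb Z),\qquad\qquad\vdash 0\le e(1_U)\le1\quad(U\subseteq W).\tag{4}$$

The first follows from E7, or from E2 and E4. The second then follows from E5.

A *valuation* $v$ assigns an arbitrary real number to each $e(X)$, $X\in\mathbb Z^W$. It thereby gives a value to each linear term, and a truth value to each formula, built from these expressions. Call $v$ *realizable* if some structure in $\mathcal M$ gives $e(X)$ the value $v(e(X))$ for all $X\in G$.

**Lemma A.1.** *If $\vdash\theta$ and every valuation satisfying $\theta$ is realizable, then $\vdash f$.*

*Proof.* Since $f$ is valid, every realizable valuation satisfies $f$. Hence $\theta\Rightarrow f$ is an instance of Ineq, and MP applies. ∎

### A.3 Completeness for Sets of Probability Measures

Work in $\mathbf{AX}^{lp}$ and fix $X\in G$. An *$X$-bound* is a pair $(Z,t)$, with $Z\in\mathbb Z^W$ and $t$ a linear term, such that

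$$\vdash\ e(Z+kX)\ge t+k\,e(X)\qquad\text{for some integer }k\ge0.$$

We need two facts.

**(a)** *A sum of $X$-bounds is an $X$-bound.* If $(Y,s)$ and $(Z,t)$ have witnesses $k$ and $l$, then E6 gives

$$\vdash\ e(Y+Z+(k+l)X)\ \ge\ e(Y+kX)+e(Z+lX)\ \ge\ s+t+(k+l)\,e(X).$$

**(b)** *If $(0,t)$ is an $X$-bound, then $\vdash 0\ge t$.* This holds because $\vdash e(kX)=k\,e(X)$, by E7.

For $\mu\in\mathbb R^W$, write $\mu\cdot Z=\sum_w\mu(w)Z(w)$.

**Lemma A.2.** *For every finite set $S$ of $X$-bounds there is a provable formula $\theta$ with the following property. For each valuation $v$ satisfying $\theta$, there is $\mu\in\mathbb R^W$ such that $\mu\cdot Z\ge v(t)$ for all $(Z,t)\in S$.*

*Proof.* Call a world $w$ *active* in $S$ if $Z(w)\ne0$ for some $(Z,t)\in S$. We use induction on the number of active worlds. If there are none, let $\theta$ be the conjunction of the formulas $0\ge t$ for $(0,t)\in S$ (a tautology if $S$ is empty). It is provable by (b), and $\mu=0$ works.

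Otherwise, choose an active world $w$. Let $S'$ consist of the pairs $(Z,t)\in S$ with $Z(w)=0$, together with all pairs

$$(bY+aZ,\ bs+at),\qquad\text{where }(Y,s),(Z,t)\in S,\quad a=Y(w)>0,\quad b=-Z(w)>0.$$

Since $a$ and $b$ are positive integers, these are $X$-bounds by (a). In $S'$ the world $w$ is inactive, and no new world is active. Let $\theta$ be the formula that the induction hypothesis provides for $S'$.

Suppose that $v$ satisfies $\theta$, and let $\mu'$ be the resulting solution for $S'$. We seek a solution for $S$ of the form $\mu=\mu'+r\,1_{\{w\}}$ with $r\in\mathbb R$. The pairs in $S$ whose gamble vanishes at $w$ are satisfied for every $r$. Pairs $(Y,s)$ and $(Z,t)$ as in the display require, respectively,

$$\frac{v(s)-\mu'\cdot Y}{a}\le r\qquad\text{and}\qquad r\le\frac{\mu'\cdot Z-v(t)}{b}.$$

Each of these lower bounds is at most each of these upper bounds, because $\mu'\cdot(bY+aZ)\ge v(bs+at)$. There are finitely many of them, so a suitable $r$ exists. ∎

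*Proof of completeness in Theorem 4.2.* For each $X\in G$, let $S_X$ consist of the pairs

$$(1_{\{w\}},0)\ \ (w\in W),\qquad(1,1),\qquad(-1,-1),\qquad(Y,e(Y))\ \ (Y\in G),\qquad(-X,-e(X)).$$

By (4), these are $X$-bounds: take $k=1$ for the last pair and $k=0$ for the others. Let $\theta_X$ be given by Lemma A.2, and let $\theta=\bigwedge_{X\in G}\theta_X$. Then $\vdash\theta$.

Suppose that $v$ satisfies $\theta$, and let $\mu_X$ be the resulting solution for $S_X$. The first three kinds of pair say that $\mu_X$ is a probability measure on $W$. The last two say that

$$E_{\mu_X}(Y)\ge v(e(Y))\quad\text{for all }Y\in G,\qquad\text{with equality when }Y=X.$$

Thus $\mathcal P=\{\mu_X:X\in G\}$ satisfies $\underline E_{\mathcal P}(Y)=v(e(Y))$ for all $Y\in G$. So $v$ is realizable, and Lemma A.1 gives $\vdash f$. ∎

### A.4 Completeness for Probability, Belief, and Possibility

*Proof of completeness in Theorems 4.1, 4.4, and 4.5.* Choose integers $c,d$ with $c\le X\le d$ for all $X\in G$. For $X\in G$ and each integer $j$,

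$$\min(X,j)=\min(X,j-1)+1_{X\ge j}.$$

List the worlds in nondecreasing order of $X$. Both summands are nondecreasing along this list. So E10′, applied to the formulas $\delta_w$ in this order, proves

$$e(\min(X,j))=e(\min(X,j-1))+e(1_{X\ge j}).$$

In $\mathbf{AX}^{prob}$, E1 proves the same equation. Summing over $c<j\le d$ and using (4), we get

$$\vdash\ e(X)=c+\sum_{j=c+1}^d e(1_{X\ge j}).\tag{5}$$

Let $\theta$ be the conjunction of the equations (5) for $X\in G$, the equations $e(0)=0$ and $e(1)=1$, the inequalities $0\le e(1_U)\le1$ for $U\subseteq W$, and the following:

- for probability, E1 for $1_U,1_V$, for all disjoint $U,V\subseteq W$;
- for belief, E9 for $1_{U_1},\dots,1_{U_n}$, for all nonempty lists of distinct subsets of $W$;
- for possibility, E11 for formulas defining $U$ and $V$, for all $U,V\subseteq W$.

This conjunction is finite and provable.

Suppose that $v$ satisfies $\theta$, and put $\nu(U)=v(e(1_U))$. Then $\theta$ says that $\nu$ is a probability measure, a belief function, or a possibility measure, respectively. For belief, lists of distinct sets suffice. Indeed, if $U_i=U_j$ with $i\ne j$, the terms of (1) with $j\in I$ cancel in pairs, by adding or removing $i$, so $U_j$ can be deleted.

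Comparing (5) with (2) shows that $E_\nu(X)=v(e(X))$ for all $X\in G$. So $v$ is realizable, and Lemma A.1 gives $\vdash f$. ∎
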